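# Convergence of iterative Potts minimization via recurring jump sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Potts minimization recovers piecewise constant images from indirect, noisy data. Kiefer, Storath and Weinmann showed that, for the quadratic penalty relaxation of the multivariate Potts energy, it converges linearly to a local minimizer for every imaging operator and every starting point. We give a short proof in the same generality. Instead of showing that the jump set becomes constant, we use only that every jump set occurring late enough occurs infinitely often. The same tools handle the tolerance estimate and the scheme with increasing penalty parameter. For these two results, one constant and one hypothesis in the original statements are insufficient. We give counterexamples and prove corrected statements.

*Keywords:* Potts model, majorization-minimization, penalty methods, linear convergence, inverse problems.

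*AMS subject classifications:* 94A08, 65K10, 90C26.

## 1 Introduction

In tomography and microscopy, the object of interest often consists of a few homogeneous regions and is observed through a linear operator $A$. The Potts model estimates such an object from data $f$ by minimizing $\|Au-f\|^2+\gamma\|\nabla u\|_0$, where the second term measures the size of the jump set. Global minimization is NP-hard, so one asks for algorithms which provably reach local minimizers.

Kiefer, Storath and Weinmann [7] proposed two such algorithms for images. The first treats a quadratic penalty relaxation, and the second lets the penalty parameter grow. Their central result is the linear convergence of the first algorithm to a local minimizer [7, Theorem 4]. Their analysis of the second algorithm [7, Theorems 6 and 7] is built on it.

**Existing approaches to the convergence analysis.** The proof in [7] follows the univariate one of Weinmann and Storath [13], whose pattern goes back to Blumensath and Davies [2]. One bounds the height of all jumps from below, deduces that the jump set is eventually constant, and then invokes the convergence theory of the Landweber iteration. Lower bounds of this kind remain the standard tool in recent work [3, 14].

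A second approach uses the Kurdyka–Łojasiewicz inequality, as developed by Attouch, Bolte and Svaiter [1]. Linear rates then come from the calculus of exponents of Li and Pong [8]. This approach needs a cluster point, which is not available in advance when $A$ has a kernel. Dao and Tam [5] treat minima of finitely many convex functions and obtain convergence near strong fixed points.

Several of our ingredients are known.

- The surrogate functional is that of Daubechies, Defrise and De Mol [6].
- Estimate (9) is a form of Polyak's inequality [12]. Combining such an estimate with sufficient decrease is the method of Polyak and of Luo and Tseng [10].
- Lemma 5 is the usual criterion for local minimality; compare [2, 7, 11].
- The finiteness of the set of patterns is also exploited in [4] under a rank assumption, in [5] near a fixed point, and in [9] along subsequences of a penalty method.

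We prove everything that we use.

**Contributions.** *(i)* We give a shorter proof of the convergence theorem. *(ii)* We derive the results on the penalty parameter without Lagrange multipliers. *(iii)* We show that the latter results need correction.

For *(i)*, the idea is to compare an iterate with a much later iterate having the same jump set. The jump penalties cancel, and a least squares estimate gives geometric decay of the energy at once. This one comparison replaces the jump height bound, the stabilization of the partition and the Landweber theory. It needs neither a cluster point nor subdifferential calculus.

For *(ii)*, we insert three kinds of test vectors into a single normal equation.

For *(iii)*, a $2\times2$ image refutes the constant in [7, Theorem 4(iii) and Theorem 6]. A single pixel shows that [7, Theorem 7] needs a stronger condition on the stopping tolerances. These statements therefore cannot be proved as printed. The NP-hardness result and the projection procedure of [7] are not considered here.

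**Organization of the paper.** Section 2 recalls the algorithms. Section 3 states and proves the results. Section 4 contains the counterexamples, and Section 5 concludes.

## 2 Majorization-minimization algorithms for multivariate Potts problems

### 2.1 Discretization

Fix a finite grid $\Omega\subset\mathbb Z^2$, directions $a_1,\dots,a_S$ with $S\ge2$, weights $\omega_s>0$, and $\gamma>0$. The Potts energy of $u\in\mathbb R^\Omega$ is
$$P_\gamma(u)=\|Au-f\|^2+\gamma\sum_{s=1}^S\omega_s\|\nabla_{a_s}u\|_0. \tag{1}$$
Here $\nabla_{a}u(x)=u(x+a)-u(x)$ for $x,x+a\in\Omega$, and $\|\cdot\|_0$ counts nonzero entries.

The algorithms keep one copy of the image per direction, so they act on $u=(u_1,\dots,u_S)\in X=(\mathbb R^\Omega)^S$. We define the *jump set*, the jump penalty and an associated subspace by
$$E(u)=\{(s,x):\nabla_{a_s}u_s(x)\ne0\},\qquad J(u)=\gamma\sum_{(s,x)\in E(u)}\omega_s,\qquad V(u)=\{v\in X:E(v)\subset E(u)\}.$$
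The subspaces $V(u)$ form a finite family $\mathcal V$, and $J\le J(u)$ on $V(u)$. We write $\Pi_V$ for the orthogonal projection onto $V$.

### 2.2 The algorithmic schemes

Let $c_{s,s'}=c_{s',s}\ge0$ be coupling weights, not all zero, and let $\rho>0$. Put
$$\bar Au=S^{-1/2}(Au_s)_s,\qquad \bar f=S^{-1/2}(f,\dots,f),\qquad Cu=\big(\sqrt{c_{s,s'}}\,(u_s-u_{s'})\big)_{s<s'}.$$
Then $\|\bar A\|=S^{-1/2}\|A\|$ and $\|\bar f\|=\|f\|$. (The matrix $C$ is displayed in [7] without square roots, but is used there through the identity $\|Cu\|^2=\sum c_{s,s'}\|u_s-u_{s'}\|^2$. For the standard weights $c_{s,s'}\in\{0,1\}$ there is no difference.)

With $Bu=(\bar Au,\sqrt\rho\,Cu)$ and $g=(\bar f,0)$, the quadratic penalty relaxation of (1) is
$$P(u)=P_{\gamma,\rho}(u)=F(u)+J(u),\qquad F(u)=\|Bu-g\|^2. \tag{2}$$
For a constant $L>\|B\|$, one step of the method leads from $u$ to any element of
$$T(u)=\operatorname*{argmin}_{v\in X}\ L^2\|v-h(u)\|^2+J(v),\qquad h(u)=u-L^{-2}B^T(Bu-g). \tag{3}$$
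This set is nonempty because the objective is lower semicontinuous and coercive. The problem splits into univariate Potts problems along the lines of direction $a_s$.

The condition $L>\|B\|$ covers all choices of $L$ in the theorems of [7]. Indeed, $\|B\|^2\le\|A\|^2/S+\rho\|C\|^2$, and $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ gives $\|C\|^2\le2\max_s\sum_{s'\ne s}c_{s,s'}$. For full and cyclic coupling, [7] uses the exact value of $\|C\|^2$, which is the largest Laplacian eigenvalue of the complete graph or the cycle.

**Algorithm 1.** Choose $u^0\in X$ and iterate $u^{n}\in T(u^{n-1})$.

**Algorithm 2.** Choose $u^{(0)}\in X$, $t>0$, and positive sequences $\rho_k\uparrow\infty$ and $\delta_k\downarrow0$. Let $L_k$ be an admissible value of $L$ for $\rho=\rho_k$. In stage $k$, run Algorithm 1 from $u^{(k)}$ with parameters $\rho_k,L_k$ until a step $u\mapsto u^+$ satisfies
$$\sqrt{c_{s,s'}}\,\|u_s^+-u_{s'}^+\|\le t/\rho_k\quad\text{and}\quad\|u_s^+-u_s\|\le\delta_k/L_k\qquad\text{for all }s,s'. \tag{4}$$
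Then set $u^{(k+1)}=u^+$.

For Algorithm 2, the pairs with $c_{s,s'}>0$ must connect $\{1,\dots,S\}$, so that $Cu=0$ expresses the constraint $u_1=\dots=u_S$. On $\ker C$, the relaxation (2) then coincides with (1) for every $\rho$.

## 3 Analysis

### 3.1 Analytic results

Let $\sigma_*$ be the smallest nonzero eigenvalue occurring among the matrices $\Pi_VC^TC\,\Pi_V$, $V\in\mathcal V$, and put
$$t_*=(S\sigma_*)^{-1/2}\|A\|\,\|f\|.$$
Lemma 7 gives the computable bound $t_*\le\frac12\,\#\Omega\,\sqrt{S/c_{\min}}\,\|A\|\,\|f\|$, where $c_{\min}$ is the smallest positive coupling weight.

**Theorem 1.** *Let $A$, $f$ and the starting point be arbitrary.*

*i. Algorithm 1 converges at a linear rate to a local minimizer $u^*$ of $P_{\gamma,\rho}$.*

*ii. The global minimizers $\mathcal G$, the fixed points $\mathrm{Fix}=\{u:u\in T(u)\}$ and the local minimizers $\mathcal L$ satisfy $\mathcal G\subset\mathrm{Fix}\subset\mathcal L$. For $u\in\mathcal G$ we even have $T(u)=\{u\}$.*

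*iii. The limit satisfies*
$$\|Cu^*\|\le\min\Big\{\frac{t_*}{\rho},\ \frac{\|f\|}{2\sqrt\rho}\Big\}. \tag{5}$$
*Hence $\sum_{s<s'}c_{s,s'}\|u_s^*-u_{s'}^*\|^2\le\varepsilon^2$ whenever $\rho\ge t_*/\varepsilon$ or $\rho\ge\|f\|^2/(4\varepsilon^2)$.*

**Theorem 2.** *If $t>t_*$, every stage of Algorithm 2 terminates.*

**Theorem 3.** *Let $(u^{(k)})$ be produced by Algorithm 2, with any $t$ for which the stages terminate.*

*i. If $L_k\delta_k\to0$, every cluster point has equal components, and their common value is a local minimizer of $P_\gamma$.*

*ii. If $\|Av\|\ge a\|v\|$ for some $a>0$ and all $v$, the sequence is bounded and thus has a cluster point.*

Parts i and ii of Theorem 1 are [7, Theorem 4(i), (ii)] without change. The other statements differ from [7] in two respects.

First, [7, Theorems 4(iii) and 6] have
$$t_0=2(S\sigma_1)^{-1/2}\|A\|\,\|f\|$$
in place of $t_*$, where $\sigma_1$ is the smallest nonzero eigenvalue of $C^TC$. Examples 1 and 2 show that this constant fails and that the factor in front of $\|A\|\|f\|$ has to depend on the grid. The second bound in (5) is a substitute which does not depend on the grid.

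Second, [7, Theorem 7] assumes only $\delta_k\to0$, which Example 3 shows to be insufficient. The schedules suggested in [7] have $\delta_k$ proportional to $1/\rho_k$. With the natural choice $L_k^2=O(\rho_k)$, they satisfy our hypothesis.

Theorem 1 is proved in Sections 3.3 and 3.4, and Theorems 2 and 3 in Section 3.5.

### 3.2 Estimates for a single step

Since $L>\|B\|$, the form $\langle v,w\rangle_L=L^2\langle v,w\rangle-\langle Bv,Bw\rangle$ is an inner product. Its norm satisfies $\|w\|_L\le L\|w\|$. Expanding the squares gives
$$F(v)+\|v-u\|_L^2=L^2\|v-h(u)\|^2+\text{terms independent of }v. \tag{6}$$
Thus $T(u)$ is the set of minimizers of $P(v)+\|v-u\|_L^2$.

**Lemma 4.** *There is $K>0$ with the following property. If $u^+\in T(u)$ and $V=V(u^+)$, then $u^+=\Pi_Vh(u)$ and*
$$\|u^+-u\|_L^2\le P(u)-P(u^+), \tag{7}$$
$$\langle Bu^+-g,Bw\rangle=\langle u-u^+,w\rangle_L\qquad\text{for all }w\in V, \tag{8}$$
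$$F(u^+)-F(v)\le K\|u^+-u\|_L^2\qquad\text{for all }v\in V. \tag{9}$$

*Proof.* Comparing $u^+$ with the candidate $u$ gives (7). Since $J\le J(u^+)$ on $V$, the point $u^+$ minimizes the quadratic function (6) on $V$. The right-hand side of (6) then gives $u^+=\Pi_Vh(u)$, and differentiating the left-hand side gives (8).

Each of the finitely many maps $B:V\to BV$, $V\in\mathcal V$, has a linear right inverse. So there is a single $K>0$ such that every $y\in BV$ equals $Bw$ for some $w\in V$ with $\|w\|_L\le\sqrt K\|y\|$. Apply this to $y=B(u^+-v)$ and write $d=\|u^+-u\|_L$. By (8),
$$F(u^+)-F(v)=2\langle Bu^+-g,Bw\rangle-\|y\|^2\le2d\sqrt K\,\|y\|-\|y\|^2\le Kd^2.\qquad\square$$

**Lemma 5.** *Let $Y\subset X$ be a subspace and $V\in\mathcal V$. If $u\in V\cap Y$ satisfies*
$$\langle Bu-g,Bw\rangle=0\qquad\text{for all }w\in V\cap Y, \tag{10}$$
*then $u$ is a local minimizer of $P$ on $Y$.*

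*Proof.* By (10), $u$ minimizes $F$ on $V\cap Y$. All $v\in Y$ near $u$ satisfy $E(v)\supset E(u)$ and $F(v)\ge F(u)-\gamma\min_s\omega_s$. If $E(v)=E(u)$, then $J(v)=J(u)$ and $v\in V\cap Y$, so $F(v)\ge F(u)$. Otherwise $J(v)\ge J(u)+\gamma\min_s\omega_s$. In both cases $P(v)\ge P(u)$. $\square$

### 3.3 Convergence analysis of Algorithm 1

*Proof of Theorem 1, part i.* By (7), the values $P(u^n)\ge0$ decrease to a limit $p$. Put $e_n=P(u^n)-p$. There are only finitely many jump sets, so there is $N\ge1$ such that
$$R_n=\{m:E(u^m)=E(u^n)\}$$
is infinite for every $n\ge N$.

Let $n\ge N$ and $m\in R_n$. Then $J(u^m)=J(u^n)$ and $u^m\in V(u^n)$. Hence (9) and (7) yield
$$e_n-e_m=F(u^n)-F(u^m)\le K(e_{n-1}-e_n). \tag{11}$$
Letting $m\to\infty$ in $R_n$ gives $e_n\le q^2e_{n-1}$ with $q=\sqrt{K/(K+1)}<1$.

By (7), it follows that $\|u^{n+j+1}-u^{n+j}\|_L\le\sqrt{e_{n+j}}\le q^j\sqrt{e_n}$ for $j\ge0$. So the iterates converge to some $u^*$, and
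$$\|u^n-u^*\|_L\le\frac{\sqrt{e_n}}{1-q}\le\frac{\sqrt{e_N}}{1-q}\,q^{\,n-N}\qquad(n\ge N). \tag{12}$$

Finally, let $V=V(u^N)$ and pass to the limit in (8) along $R_N$. This shows that $u^*\in V$ satisfies (10) with $Y=X$. By Lemma 5, $u^*$ is a local minimizer. $\square$

*Proof of Theorem 1, part ii.* If $u\in\mathcal G$, then $P(v)+\|v-u\|_L^2>P(u)$ for all $v\ne u$, so $T(u)=\{u\}$. If $u\in T(u)$, the constant sequence $u$ is a run of Algorithm 1, so $u\in\mathcal L$ by part i. $\square$

**Remark 6.** The rate is also linear in the stricter sense that the error eventually contracts in each step. Let $n\ge N$ and $z=u^n-u^*$. Passing to the limit along $R_n$ shows that $u^*$ lies in $V(u^n)$, satisfies (10) on this space, and has $e_n=F(u^n)-F(u^*)=\|Bz\|^2$. By (12), $\|Bz\|\ge\beta\|z\|$ for some $\beta\in(0,L)$ independent of $n$.

For $V=V(u^{n+1})$ we have $u^{n+1}=\Pi_Vh(u^n)$ and, by (10), $u^*=\Pi_Vh(u^*)$. Therefore
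$$\|u^{n+1}-u^*\|^2\le\|z-L^{-2}B^TBz\|^2\le\|z\|^2-L^{-2}\|Bz\|^2\le(1-\beta^2/L^2)\,\|u^n-u^*\|^2.$$

### 3.4 Estimating the distance between the components

*Proof of Theorem 1, part iii.* Write $u=u^*$ and $V=V(u^N)$. Equation (10) reads
$$\rho\,\langle Cu,Cw\rangle=\langle\bar f-\bar Au,\bar Aw\rangle\qquad\text{for all }w\in V. \tag{13}$$
The choice $w=u$ gives $\rho\|Cu\|^2\le\|f\|\,\|\bar Au\|-\|\bar Au\|^2\le\|f\|^2/4$.

Next, let $w\in V$ be the component of $u$ orthogonal to $V\cap\ker C$. Then $Cw=Cu$ and $\|w\|\le\sigma_*^{-1/2}\|Cu\|$. Since $u$ minimizes $F$ on $V$, we also have $\|\bar f-\bar Au\|^2\le F(u)\le F(0)=\|f\|^2$. So (13) gives $\rho\|Cu\|^2\le t_*\|Cu\|$. $\square$

The next lemma serves only to make the constant explicit.

**Lemma 7.** *We have $\sigma_*\ge4c_{\min}/M^2$, where $M=S\,\#\Omega$.*

*Proof.* Let $v\in V=V(u)$, viewed as a function of the $M$ pairs $(s,x)$. Join $(s,x)$ to $(s',x)$ if $c_{s,s'}>0$. Join $(s,x)$ to $(s,x+a_s)$ if $x+a_s\in\Omega$ and $(s,x)\notin E(u)$. Functions which are constant on the components of this graph belong to $V\cap\ker C$.

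For a component $G$, let $D_G$ be its contribution to $\|Cv\|^2$. The function $v$ does not change along edges of the second kind. By the Cauchy–Schwarz inequality along a simple path,
$$(\max_Gv-\min_Gv)^2\le MD_G/c_{\min}.$$
Approximate $v$ on each $G$ by the midpoint of its range. Summing over all vertices gives $\operatorname{dist}(v,V\cap\ker C)^2\le M^2\|Cv\|^2/(4c_{\min})$, which is the assertion. $\square$

### 3.5 Convergence analysis of Algorithm 2

*Proof of Theorem 2.* Suppose that stage $k$ never ends. By Theorem 1, its iterates converge to a point $u^*$ with $\|Cu^*\|\le t_*/\rho_k<t/\rho_k$. So both conditions in (4) eventually hold, a contradiction. $\square$

*Proof of Theorem 3.* i. Let $u^{(k+1)}\to u^*$ along a subsequence. After thinning it, we may assume that $V(u^{(k+1)})=V$ is fixed. Then $u^*\in V$, and the first condition in (4) gives $Cu^*=0$.

Insert $w\in V\cap\ker C$ into (8) for the last step of stage $k$. The penalty term on the left vanishes, and the second condition in (4) yields
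$$\big|\langle\bar Au^{(k+1)}-\bar f,\bar Aw\rangle\big|\le L_k^2\cdot\sqrt S\,\frac{\delta_k}{L_k}\,\|w\|\longrightarrow0.$$
Thus $u^*$ satisfies (10) with $Y=\ker C$, for any $\rho$. Lemma 5 gives the assertion.

ii. Put $\theta=a^2/S$. In every stage, the spectrum of $B^TB$ lies in $[\theta,L^2]$, and $B^Tg=\bar A^T\bar f$. Since $u^+$ is an orthogonal projection of $h(u)$, every step satisfies
$$\|u^+\|\le\|h(u)\|\le\Big(1-\frac\theta{L^2}\Big)\|u\|+\frac\theta{L^2}\cdot\frac{\|\bar A^T\bar f\|}{\theta}.$$
By induction, no iterate has norm larger than $\max\{\|u^{(0)}\|,\|\bar A^T\bar f\|/\theta\}$. $\square$

## 4 Counterexamples

Throughout this section, $S=2$, $A=\mathrm{id}$ and $\omega_1=\omega_2=c_{1,2}=1$. Jumps of $u_1$ are counted along rows, and jumps of $u_2$ along columns. Then $\sigma_1=2$ and $t_0=\|f\|$. The condition on $L$ in [7] is $L^2>\frac12+2\rho$, and
$$h_s=u_s+L^{-2}\Big(\tfrac12(f-u_s)-\rho\,(u_s-u_{3-s})\Big). \tag{14}$$
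In (3), divided by $L^2$, a jump costs $\gamma/L^2$. Replacing two entries $\alpha,\alpha'$ of $h_s$ by a common value costs at least $(\alpha-\alpha')^2/2$, with equality exactly for their mean.

**Example 1: the constant $t_0$ is too small.** Let $\rho=20$, $L^2=81$, $\gamma=243$ and
$$f=\begin{pmatrix}42&44\\-42&-44\end{pmatrix},\qquad u_1=\begin{pmatrix}3&3\\-3&-3\end{pmatrix},\qquad u_2=\begin{pmatrix}0&4\\0&-4\end{pmatrix}.$$
Then (14) gives
$$h_1=\begin{pmatrix}2.5&3.5\\-2.5&-3.5\end{pmatrix},\qquad h_2=\begin{pmatrix}1&4\\-1&-4\end{pmatrix}.$$
A jump costs $3$. Averaging costs $\frac12$ in each row of $h_1$, and it costs $2$ and $32$ in the two columns of $h_2$. Hence $T(u)=\{u\}$.

For $\varepsilon^2=19$ we have $\rho^2\varepsilon^2=7600>7400=t_0^2$, as required in [7, Theorem 4(iii)]. Nevertheless, $\|u_1-u_2\|^2=20>\varepsilon^2$. Likewise, Algorithm 2 started at $u$ with $\rho_0=20$, $L_0=9$ and $t=\sqrt{7600}>t_0$ never leaves its first stage, contrary to [7, Theorem 6].

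The discrepancy comes from [7, Lemma 10]. The multiplier equation on a subspace $V$ controls only $\Pi_VC^T\mu$, but it is used there to bound $C^T\mu$.

**Example 2: the constant must depend on the grid.** This example uses the standard initialization $u_1^0=u_2^0=A^Tf$. On the $m\times(m+1)$ grid, consider the staircase $\Gamma=\{x_1,\dots,x_{2m}\}$ with $x_{2i-1}=(i,i)$ and $x_{2i}=(i,i+1)$. Let $f=4$ on $x_1,\dots,x_m$, let $f=3$ on the rest of $\Gamma$, and let $f=0$ elsewhere. Take $\gamma=L^2=2\rho+1$.

Suppose that $u_1,u_2$ take values in $[3,4]$ on $\Gamma$ and vanish elsewhere. The same then holds for $h_1,h_2$, since (14) is a convex combination. Each row or column meets $\Gamma$ in one pixel or in two adjacent pixels. Averaging these and keeping the zeros costs at most $2+\frac12$. Omitting a jump at the boundary of $\Gamma$ costs at least $\frac92$. A jump inside $\Gamma$ costs $1$ and saves at most $\frac12$.

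So each step just averages on $\Gamma$ within each line. By induction, all iterates after the initial one, and their limit $u$, jump exactly at the boundary of $\Gamma$.

Now let $\rho\to\infty$. By (5), $u_1-u_2\to0$, so all values of $u_1$ and $u_2$ on $\Gamma$ differ by $o(1)$. Their mean is $7/2$, by (13) with $w=(1_\Gamma,1_\Gamma)$.

For $j\le m$, let the components of $w$ be the indicators of $\{x_1,\dots,x_{j-1}\}$ and $\{x_1,\dots,x_j\}$, with $w_1$ belonging to the set of even size. Then $w\in V(u)$, and (13) gives
$$\rho\,|u_1(x_j)-u_2(x_j)|\to\frac{2j-1}4.$$
Since $\sum_{j\le m}(2j-1)^2\ge m^3$ and $\|f\|=5\sqrt m$, we obtain
$$\liminf_{\rho\to\infty}\ \rho\,\|Cu\|\ge\frac m{20}\,\|f\|.$$
Thus no fixed multiple of $t_0$ can replace $t_*$ in (5).

**Example 3: $\delta_k\to0$ is not sufficient.** Let $\Omega$ be a single pixel, $f=1$ and $u^{(0)}=0$. Take $\rho_k=4^{k+1}$, $L_k=2^{k+2}$ and $\delta_k=1/L_k$.

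The two components stay equal to some $y\in[0,1]$. A step increases $y$ by $(1-y)/(2L_k^2)\le\delta_k/L_k$, so every stage ends after one step. The limit is at most $\sum_k1/(2L_k^2)=1/24$. It is therefore not a local minimizer of $P_\gamma(y)=(y-1)^2$. Here $L_k\delta_k=1$, so even boundedness of $L_k\delta_k$ would not suffice in Theorem 3.

## 5 Conclusion

The linear convergence of iterative Potts minimization follows from comparing two iterates with the same jump set, as in (11). The proof does not use the geometry of the grid, the heights of the jumps, or any property of $A$ beyond linearity. Testing the normal equation also gives the tolerance estimate and the convergence result for the penalty scheme. These hold with the constant $t_*$ and the condition $L_k\delta_k\to0$, and the examples show that the original constant and condition had to be changed.
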